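\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\C}{\boldsymbol{C}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\title{Trackable Paths and Minimal Tracking Time of a Magnetic Head Swimmer with a Continuous Flagellum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simulations, a microswimmer with a magnetic head and a passive elastic flagellum can follow prescribed paths at the price of sideways motion. This paper quantifies that price. The swimmer starts from rest and moves in three dimensions. Its flagellum is a continuous inextensible rod, subject to resistive force theory with normal drag larger than tangential drag. We view a path as the front track of a bicycle whose length is the distance from the head to the center of drag. Suppose that the path is smooth and that the rear wheel moves strictly forward. We prove that, for any fixed bound $\beta$ on the field, the least time needed to follow the path within a distance $h$ is of order $\beta^{-6/5}h^{-4/5}$ as $h\to0$. On a straight line we obtain the exact constant, which a rotating field approaches. We also prove that a continuous path can be followed arbitrarily closely with arbitrarily weak fields if and only if the rear wheel can do so without moving backward.
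\end{abstract}

\section{Introduction}
Microrobots that imitate flagellated cells are designed for tasks such as carrying a drug along a vessel. For such tasks the robot must stay near a prescribed route as well as reach its target. One of the simplest designs consists of a magnetized head and a passive elastic flagellum, driven by a uniform magnetic field \cite{oulmas,faris}.

Control theory has mostly treated these swimmers as chains of $N$ rigid links, and many of its results are obstructions to small-time local controllability \cite{glmp}. Palazzolo, Binois and Giraldi \cite{source} prove such an obstruction for the planar two-link swimmer with a magnetic head. They also find by Bayesian optimization that this swimmer can track curves, with marked transverse excursions; further simulations appear in \cite{bo}. For a chain of three magnetized links, exact tracking by inversion of the dynamics is studied in \cite{bent}, where the inversion breaks down at straight shapes. These works leave two questions open. Which paths can be tracked? Is the transverse motion unavoidable, and how much of it is needed?

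For a continuous flagellum, the linear theory of propulsion goes back to Wiggins and Goldstein \cite{wg}. Lauga \cite{lauga} treats a free swimmer with a body, and Kapadia, Chopin and Kudrolli \cite{kck} compare the periodic response of a magnetic head swimmer with experiments. The nonlinear equations of a filament without a head are analyzed in \cite{mo,ao}. Tracking is not the subject of these papers.

In this paper, we address both questions for the nonlinear three-dimensional model with a continuous flagellum, starting from rest, under the drag inequalities of Assumption~\ref{ass}. The answers involve the kinematics of a bicycle \cite{flt}, with the head as front wheel and the center of drag as rear wheel. Theorem~\ref{thm:time} concerns smooth paths along which the rear wheel moves strictly forward, and allows any fixed field bound. It shows that the best mean speed in a tube of radius $h$ vanishes like $h^{4/5}$ as $h\to0$, so transverse motion is necessary. The constant is exact for straight paths. Theorem~\ref{thm:paths} characterizes the continuous paths that can be tracked with arbitrarily weak fields. As in the work of Beauchard and Marbach on parabolic equations \cite{bm}, we study a quadratic drift through its Fourier symbol. The other classical ingredients are an interpolation inequality of Landau--Kolmogorov type and the inversion of a minimum-phase transfer function.

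Section~\ref{sec:model} describes the swimmer, and Section~\ref{sec:frame} sets up the analysis and defines tracking. The two theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The frequency response is computed in the appendices.

\section{Mathematical Modeling}\label{sec:model}
We use the model of \cite{source}, with the chain of links and springs replaced by an elastic rod.

\subsection{Swimmer's parametrization}
The head has radius $r>0$, center $\X\in\R^3$, orientation $R\in SO(3)$ and heading $\e=R\e_1$. The flagellum is a curve $\x(t,s)$, $0\le s\le L$, with $|\x_s|=1$. It is clamped to the head, so that $\x(t,0)=\X-r\e$ and $\x_s(t,0)=-\e$, and its other end is free. A \emph{rest state} is a configuration with a straight flagellum.

The drag coefficients are $k_\parallel,k_\perp$ for the flagellum, $rk^h_\parallel,rk^h_\perp$ for translations of the head, and $r^3k_r$ for its rotations. All are positive. We choose units in which $L$, $k_\perp$, the bending modulus and the magnetic moment equal $1$, and we set
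\[
\eta=k_\parallel/k_\perp,\qquad \eta_h=k^h_\parallel/k^h_\perp,\qquad c=rk^h_\perp,\qquad \rho=r^3k_r .
\]
The \emph{center of drag} is $\C=(c\X+\int_0^1\x\,\dd s)/(1+c)$. In a rest state,
\[
\X=\C+d\,\e,\qquad d:=\frac{r+1/2}{1+c}.
\]
A slightly bent flagellum is described by its deflection $y(s)\in\e_1^\perp\simeq\R^2$ in the head frame:
\[
\x=\X+R\,(-\sigma_y\e_1+y),\qquad \sigma_y(s)=r+\int_0^s\sqrt{1-|y'|^2},\qquad y(0)=y'(0)=0 .
\]

\subsection{Swimmer dynamics}
\noindent\textbf{Hydrodynamic forces:} By resistive force theory, the dissipated power is
\begin{equation}\label{eq:diss}
\int_0^1\big(|\x_t|^2-(1-\eta)(\x_t\cdot\x_s)^2\big)\dd s+c\big(|\dot\X|^2-(1-\eta_h)(\dot\X\cdot\e)^2\big)+\rho\,|\text{angular velocity}|^2 .
\end{equation}

\noindent\textbf{Elastic and magnetic forces:} The bending energy is $\mathcal E=\frac12\int|\x_{ss}|^2$, and the field $\B(t)$ exerts the torque $\e\times\B$ on the head. The equations of motion state that the total virtual power vanishes for every virtual velocity compatible with the constraints.

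\noindent\textbf{Final form:} No torque acts about $\e$, so the head does not spin about this axis. Hence there are $U\in\R$ and $W,\Omega\in\e_1^\perp$ such that
\[
\dot\X=R(U\e_1+W),\qquad \dot R=R(\e_1\otimes\Omega-\Omega\otimes\e_1),\qquad \dot\e=-R\Omega .
\]
With $\varpi=y'/\sqrt{1-|y'|^2}$, the axial and transverse components of $R^\top\x_t$ are
\begin{equation}\label{eq:vel}
\nu_1=U+\Omega\cdot y+\varpi\cdot y_t-\int_0^s\varpi'\cdot y_t,\qquad \nu_\perp=W+\sigma_y\Omega+y_t .
\end{equation}
Let $\mathcal G(y)$ be the symmetric operator on $\R\times\R^2\times\R^2\times L^2$ associated with \eqref{eq:diss}. The system becomes
\begin{equation}\label{eq:sys}
\mathcal G(y)\,(U,W,\Omega,y_t)=\big(0,0,f,-\mathcal E'(y)\big),\qquad f=-(R^\top\B)_\perp ,
\end{equation}
with $y''(1)=y'''(1)=0$. Note that $|f|\le|\B|$. Conversely, any prescribed $f$ is produced by the field $\B=-Rf$, which has the same modulus.

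\section{Theoretical Framework}\label{sec:frame}

\subsection{Preliminaries}
\begin{assumption}\label{ass}
The drag ratios satisfy $\eta<1$ and $\eta_h\le1$.
\end{assumption}
This is assumed throughout. It holds for a slender flagellum with a spherical head, and for the fitted parameters used in \cite{source}. We write $\lesssim$ for an inequality up to a constant depending on $r,c,\rho,\eta,\eta_h$, and $\kappa$ for small positive constants of the same kind. The norm of $L^2(0,1)$ is $\|\cdot\|$, and
\[
V=\{y\in H^2: y(0)=y'(0)=0\},\qquad D=\{y\in V\cap H^4: y''(1)=y'''(1)=0\},
\]
with norms $\|y\|_V=\|y''\|$ and $\|y\|_D=\|y''''\|$.

Let $\sigma=r+s$. The linearization of \eqref{eq:sys} at $y=0$ is
\begin{equation}\label{eq:lin0}
W_0+\sigma\Omega_0+w_t=-w'''',\qquad cW_0(w)=-w'''(0),\qquad \rho\,\Omega_0(w,f)=f+w''(0)-rw'''(0).
\end{equation}
Equivalently,
\begin{equation}\label{eq:lin}
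w_t+Aw=bf,\qquad A=J\partial_s^4,\qquad J=\mathrm{Id}+c^{-1}1\otimes1+\rho^{-1}\sigma\otimes\sigma,\qquad b=-\sigma/\rho .
\end{equation}
We call the solution with $w(0)=0$ the \emph{response} to $f$. For the scalar product $(J^{-1}\cdot,\cdot)$, the operator $A$ is self-adjoint and positive definite, with domain $D$ and form domain $V$. Therefore
\begin{equation}\label{eq:energy}
z_t+Az=F\ \Longrightarrow\ \tfrac{\dd}{\dd t}\|z\|_V^2+\kappa\|z\|_D^2\lesssim\|F\|^2,\qquad \|\ee^{-tA}F\|_V\lesssim t^{-1/2}\ee^{-\kappa t}\|F\| .
\end{equation}
By interpolation \cite{lm}, $b\in H^{1/4}=[L^2,H^2_0]_{1/8}\subset D(A^{1/16})$. So $t\mapsto A\ee^{-tA}b$ is integrable, and every response satisfies
\begin{equation}\label{eq:wD}
\sup_t\|w\|_D\lesssim\sup_t|f| .
\end{equation}

\begin{lemma}\label{lem:exp}
There is $\epsilon_0>0$ such that, for bounded measurable $\B$ or $f$, system \eqref{eq:sys} has a unique solution with $y\in L^2_{\rm loc}(D)\cap H^1_{\rm loc}(L^2)$ for as long as $\|y\|_V\le\epsilon_0$. With $\varrho=\|y\|_V^2(\|y\|_D+|f|)$, it satisfies
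\begin{gather*}
y_t+Ay=bf+O(\varrho),\qquad W=W_0(y)+O(\varrho),\qquad \Omega=\Omega_0(y,f)+O(\varrho),\\
(\eta+c\eta_h)\,U=\tfrac{1-\eta}{2}|y''(0)|^2-\eta H+O(\varrho),\qquad \dot\C=q\,\e+O(\varrho),
\end{gather*}
where
\[
H(y,f)=\Omega_0\cdot\!\int\! y+\int\big(y'-(1-s)y''\big)\cdot(bf-Ay),\qquad
q(y,f)=\frac{\frac{1-\eta}{2}|y''(0)|^2+\frac{c(\eta_h-\eta)}{1+c}H}{\eta+c\eta_h}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:vel}, $\mathcal G(y)$ is a bounded operator depending smoothly on small $y\in V$, and $\mathcal G(0)$ is coercive. By the symmetry $y\mapsto-y$, the block of $\mathcal G(y)^{-1}$ acting within the variables $(W,\Omega,y_t)$ is even in $y$, and the block coupling them to $U$ is odd. Since $\mathcal E=\frac12\int(|y''|^2+(\varpi\cdot y'')^2)$, the difference $\mathcal E'(y)-y''''$ is a sum of terms of the types $y'y'y''''$, $y'y''y'''$ and $y''y''y''$, with smooth coefficients in $y'$. Each is $O(\|y\|_V^2\|y\|_D)$ in $L^2$, because
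\[
\|y'\|_\infty\le\|y\|_V,\qquad \|y'''\|_\infty\le\|y\|_D,\qquad \|y''\|_\infty^2\lesssim\|y\|_V\|y\|_D .
\]
This gives the first three expansions. It also gives $|U|+\|\nu_1\|\lesssim\|y\|_V(\|y\|_D+|f|)$ and $\nu_\perp=-y''''+O(\varrho)$.

The same estimates apply to differences. If $\|y\|_V,\|\tilde y\|_V\le\epsilon$, the remainders at $(y,f)$ and $(\tilde y,\tilde f)$ differ by at most a constant times
\[
\epsilon^2\big(\|y-\tilde y\|_D+|f-\tilde f|\big)+\epsilon\big(\|y\|_D+\|\tilde y\|_D+|f|\big)\|y-\tilde y\|_V .
\]
When $\B$ is prescribed, we also have $|f-\tilde f|\lesssim\sup|\B|\,\sqrt\tau\,\|\Omega-\tilde\Omega\|_{L^2(0,\tau)}$ on $[0,\tau]$. By \eqref{eq:energy}, the contraction principle applies to $(y,\Omega)$ in a ball of radius $O(\epsilon_0)$ of $(L^2(D)\cap C(V))\times L^2$. The time step $\tau$ depends only on the bound on the control. Existence and uniqueness follow.

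The transverse force balance is $\int\nu_\perp+cW=(1-\eta)\int(\x_t\cdot\x_s)y'=O(\varrho)$. Hence $\dot\C$ is parallel to $\e$ up to $O(\varrho)$. The axial force balance is
\[
\eta\int\nu_1+c\eta_hU=-(1-\eta)\int\nu_\perp\cdot y'+O(\varrho),\qquad\text{and}\qquad \int y''''\cdot y'=\tfrac12|y''(0)|^2 .
\]
By \eqref{eq:vel}, $\int\nu_1=U+H+O(\varrho)$. Solving for $U$ and for $\dot\C\cdot\e=(cU+\int\nu_1)/(1+c)$ gives the last two expansions.
\end{proof}

The restriction $\|y\|_V\le\epsilon_0$ excludes no relevant motion. We shall prove that the motions in question, which start from rest, never reach this bound.

\subsection{Notations}
For $w\in D$ we set
\[
M=w''(0),\qquad n=\int sw-\frac{\int w}{2(1+c)},\qquad j=\int s(\sigma-d)\,\dd s>0,
\]
and we define three quadratic forms, extended to complex $w$ as Hermitian forms:
\[
\N(w)=|M|^2+\|w\|_V^2,\qquad S(w)=\frac1r\Big(\|w\|_V^2-\frac{M\cdot n}{j}\Big),\qquad
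Q(w)=\frac{\frac{1-\eta}{2}|M|^2-(\eta_h-\eta)S(w)}{\eta+c\eta_h}.
\]
Clearly $|Q|\lesssim\N$. The transfer functions of \eqref{eq:lin} are
\[
\hat w(p)=(p+A)^{-1}b,\qquad \hat M(p)=\hat w(p)''(0),\qquad \hat W(p)=W_0(\hat w(p)).
\]

\subsection{Definitions}
Let $\Gamma:\R\to\R^3$ be a smooth unit-speed curve whose derivatives are bounded. Its \emph{front track} is $P=\Gamma+d\,\Gamma'$. The angle $\psi(\lambda)$ between $P'$ and $\Gamma'$ satisfies $\cos\psi=(1+d^2|\Gamma''|^2)^{-1/2}$.

\begin{definition}[Tracking time]\label{def:time}
Let $\ell_*,\beta,h>0$, and let the swimmer start from rest with $\X=P(0)$ and $\e=\Gamma'(0)$. A motion on $[0,T]$ \emph{stays in the $h$-tube} if $|\X(t)-P(\bar\lambda(t))|\le h$ for some continuous $\bar\lambda$ with $\bar\lambda(0)=0$. We denote by $T_\beta(h)$ the infimum of the times $T$ for which a field with $|\B|\le\beta$ produces such a motion with $\bar\lambda(T)=\ell_*$.
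\end{definition}

\begin{definition}[Weak-field trackability]\label{def:weak}
Let $P:[0,1]\to\R^3$ be continuous, and let the swimmer start from rest with $\X=P(0)$ and heading $\e_0$. The path $P$ is \emph{weak-field trackable} if, for every $\varepsilon>0$, there are a field with $|\B|\le\varepsilon$ and an increasing homeomorphism $\theta:[0,1]\to[0,T]$ such that $|\X(\theta(\lambda))-P(\lambda)|\le\varepsilon$ for all $\lambda$.
\end{definition}

\section{Main Results}\label{sec:main}
The first result gives the price of accuracy. The field is not assumed to be small.

\begin{theorem}\label{thm:time}
Let $P$ be the front track of $\Gamma$, and fix $\beta,\ell_*>0$. Set
\[
v(h)=\frac{1-\eta}{2^{7/5}(\eta+c\eta_h)}\Big(\frac{r\beta}{\rho}\Big)^{6/5}(ch)^{4/5}.
\]
Then
\[
\int_0^{\ell_*}(\cos\psi)^{4/5}\,\dd\lambda\ \le\ \liminf_{h\to0}v(h)T_\beta(h)\ \le\ \limsup_{h\to0}v(h)T_\beta(h)\ \le\ \ell_* .
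\]
In particular, if $\Gamma$ is a straight line, then $T_\beta(h)\sim\ell_*/v(h)$.
\end{theorem}

Thus no bounded field makes the head follow such a path exactly. To cover it in a long prescribed time $T$, the head must leave it by a distance of order at least $\beta^{-3/2}T^{-5/4}$, and this order is attained. The upper bound is obtained with a field that rotates about the heading, plus a small correction.

The second result identifies the paths that weak fields can track.

\begin{theorem}\label{thm:paths}
A continuous path $P$ is weak-field trackable from the heading $\e_0$ if and only if there are a continuous $\e:[0,1]\to\mathbb S^2$ with $\e(0)=\e_0$ and a continuous nondecreasing $\ell:[0,1]\to\R$ such that
\begin{equation}\label{eq:bike}
P(\lambda)=P(0)+\int_0^\lambda\e\,\dd\ell+d\,(\e(\lambda)-\e_0)\qquad\text{for all }\lambda .
\end{equation}
For Lipschitz $P$, this means that the solution of the bicycle equation
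\begin{equation}\label{eq:bikeode}
d\,\e'=P'-(P'\cdot\e)\,\e,\qquad \e(0)=\e_0,
\end{equation}
satisfies $P'\cdot\e\ge0$ almost everywhere.
\end{theorem}

\section{Proof}\label{sec:proof}
We first study the linear system and compare it with the nonlinear one. We then show that a thin tube forces the flagellum to stay almost straight, whatever the field bound. Both theorems follow from these estimates.

\subsection{Properties of the linear system}

\begin{lemma}\label{lem:id}
There is a quadratic form $\Sigma_0$, with $|\Sigma_0(w)|\lesssim\|w\|\|w\|_V$, such that along solutions of \eqref{eq:lin}
\[
H(w,f)=-\frac{1+c}{c}\,S(w)+\frac{\dd}{\dd t}\Sigma_0(w).
\]
Consequently $q(w,f)=Q(w)+\frac{\dd}{\dd t}\Sigma(w)$, where $\Sigma$ is a multiple of $\Sigma_0$.
\end{lemma}
\begin{proof}
Write $m=\int w$. Integrating \eqref{eq:lin0} in $s$ gives $W_0=-d\,\Omega_0-\dot m/(1+c)$. Multiplying \eqref{eq:lin0} by $s$, and then by $w$, and integrating, we obtain
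\begin{equation}\label{eq:mom}
\dot n+j\Omega_0=-M,\qquad
\frac12\frac{\dd}{\dd t}\Big(\|w\|^2-\frac{|m|^2}{1+c}\Big)+\Omega_0\cdot\Big(n+\frac{rc}{1+c}\,m\Big)=-\|w\|_V^2 .
\end{equation}
The first identity gives $j\,\Omega_0\cdot n=-M\cdot n-\frac12\frac{\dd}{\dd t}|n|^2$. Inserting this in the second expresses $\Omega_0\cdot m$ in the required form. The remaining term of $H$ equals $\frac12\frac{\dd}{\dd t}\int(1-s)|w'|^2$, and $\|w'\|^2\lesssim\|w\|\|w\|_V$.
\end{proof}

The next two lemmas are proved in the appendices. Let
\[
K_1=\frac{\sqrt2\,r}{\rho c},\qquad K_2=\frac{(1-\eta)\,r^2}{2\rho^2(\eta+c\eta_h)} .
\]

\begin{lemma}\label{lem:freq}
For small $\kappa>0$, the transfer functions are holomorphic near the sector $\mathcal S=\{|\arg(p+\kappa)|\le3\pi/4\}$, and $\hat W$ has no zero in $\mathcal S$. As $|p|\to\infty$ in $\mathcal S$,
\[
|\hat W|\sim K_1|p|^{-1/4},\qquad |\hat M|\sim\frac r\rho|p|^{-1/2},\qquad \|\hat w\|_V\lesssim|p|^{-5/8},\qquad \|\hat w\|\lesssim|p|^{-1}.
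\]
In particular, $Q(\hat w(i\omega))\sim K_2/|\omega|$ as $\omega\to\pm\infty$.
\end{lemma}

\begin{lemma}[The swimmer moves head first at every frequency]\label{lem:pos}
For all real $\omega$, $Q(\hat w(i\omega))\gtrsim\N(\hat w(i\omega))$.
\end{lemma}

Let $m(p)$ be holomorphic near $\mathcal S$ and decay like a negative power of $|p|$. Then it is the Laplace transform of $k(t)=\frac1{2\pi i}\int_{\partial\mathcal S}\ee^{pt}m(p)\,\dd p$. Since $-\RE p\gtrsim|p|$ on $\partial\mathcal S$,
\begin{equation}\label{eq:kernel}
\|k\|_{L^1(0,\infty)}\lesssim\int_{\partial\mathcal S}|m(p)|\,\frac{|\dd p|}{|p|}.
\end{equation}
This also holds for vector-valued $m$. All convolutions below are causal convolutions in time, with functions extended by zero for $t<0$.

\begin{lemma}\label{lem:interp}
Let $\Lambda\ge1$ and $\mu=\Lambda^{1/2}$. Let $w$ be the response to $f$, and set $Y=\ee^{-\mu t}*W_0(w)$. If $|f|\le K$ and $|Y|\le K\Lambda^{-5/4}$ on $[0,T]$, then on $[0,T]$
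\[
|M|\lesssim K\Lambda^{-1/2},\qquad \|w\|_V\lesssim K\Lambda^{-5/8},\qquad \|w\|\lesssim K\Lambda^{-3/4}.
\]
\end{lemma}
\begin{proof}
Each of the three quantities has a transfer function $m$ with $|m|\lesssim(1+|p|)^{-\alpha}$, where $\alpha=\frac12,\frac58,\frac34$ respectively. In terms of Laplace transforms,
\[
m\hat f=\frac{m\,(p+\mu)}{\hat W\,(1+p/\Lambda)}\,\hat Y+\frac{m\,p}{p+\Lambda}\,\hat f .
\]
By \eqref{eq:kernel} and Lemma~\ref{lem:freq}, the first kernel has $L^1$ norm $O(\Lambda^{5/4-\alpha}+\mu)=O(\Lambda^{5/4-\alpha})$. The second has norm $O(\Lambda^{-\alpha})$.
\end{proof}

We shall also localize in time. For $0\le t_1<t_2$, let $\chi(t)=\min\{1,\operatorname{dist}(t,\R\setminus[t_1,t_2])\}$. If $w$ is the response to $f$, then
\begin{equation}\label{eq:loc}
\chi w=w_1+w_2,\qquad w_1\text{ the response to }\chi f,\qquad \int_0^\infty\|w_2\|_D^2\,\dd t\lesssim\sup_{[t_1,t_2]}\|w\|^2 .
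\end{equation}
Indeed, $\partial_tw_2+Aw_2=\dot\chi w$, and \eqref{eq:energy} applies.

\subsection{Comparison with the nonlinear system}
Consider a motion from rest with $|f|\le\beta$. Let $w$ be the response to the same $f$, and set $z=y-w$. Define
\[
\ell(t)=\int_0^tQ(w),\qquad E=\beta\|w\|_V^2+\beta\|z\|_V+(\|w\|_V+\|z\|_V)\|z\|_D .
\]
The function $\ell$ measures the distance swum, and $E$ bounds the errors.

\begin{lemma}\label{lem:comp}
There is $\epsilon_1>0$ with the following property. Suppose that $\|w\|_V\le a$ on $[0,T]$ and $(1+\beta)a\le\epsilon_1$. Then on $[0,T]$ we have $\|y\|_V\le2a<\epsilon_0$ and
\begin{gather}
\|z(t)\|_V+\|z\|_{L^2(t-1,t;D)}\lesssim\beta a^2,\qquad |U|+|\Omega|\lesssim\beta+\|z\|_D,\label{eq:z}\\
\frac{\dd}{\dd t}\big(\C-\Sigma(w)\e\big)=\dot\ell\,\e+O(E),\qquad \X=\C+d\,\e+O(a),\label{eq:C}\\
U=\frac{\dd}{\dd t}\Sigma_1(w)+O(\N(w)+E),\qquad W=W_0(w)+O(\|z\|_D+E),\label{eq:UW}
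\end{gather}
where $\Sigma_1$ is a multiple of $\Sigma_0$. If $\beta$ is small enough, the hypothesis holds for every $T$ with $a\lesssim\beta$, and
\begin{equation}\label{eq:E}
\int_0^TE\lesssim\beta\int_0^T\|w\|_V^2 .
\end{equation}
\end{lemma}
\begin{proof}
As long as $\|z\|_V\le a$, estimate \eqref{eq:wD} gives
\[
\varrho\lesssim\beta\|w\|_V^2+(\beta a+a^2)\|z\|_D,\qquad \varrho\lesssim E .
\]
Since $z_t+Az=O(\varrho)$, inequality \eqref{eq:energy} yields, for small $\epsilon_1$,
\begin{equation}\label{eq:zen}
\tfrac{\dd}{\dd t}\|z\|_V^2+\kappa\|z\|_D^2\lesssim\beta^2\|w\|_V^4 .
\end{equation}
This gives the first bound in \eqref{eq:z}, which improves $\|z\|_V\le a$ and so holds up to time $T$. The second bound follows from Lemma~\ref{lem:exp}.

Both $H(y,f)$ and $|y''(0)|^2=2\int y'\cdot y''''$ are bounded bilinear expressions in $y\in V$ and $(y,f)\in D\times\R^2$. Replacing $y$ by $w$ therefore changes them by $O(\|y\|_V\|z\|_D+\beta\|z\|_V)=O(E)$. Also $|\Sigma(w)\dot\e|\lesssim E$. Lemmas~\ref{lem:exp} and~\ref{lem:id} now give \eqref{eq:UW} and the first part of \eqref{eq:C}. The second part follows from the definition of $\C$.

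For small $\beta$, \eqref{eq:wD} gives $a\lesssim\beta$, and \eqref{eq:zen} gives $\int\|z\|_D^2\lesssim\beta^4\int\|w\|_V^2$. The semigroup bound in \eqref{eq:energy} gives $\int\|z\|_V\lesssim\int\varrho\lesssim\int E$. By the Cauchy--Schwarz inequality, $\int E\lesssim\beta\int\|w\|_V^2+\beta\int E$, and \eqref{eq:E} follows.
\end{proof}

\subsection{Motions in a thin tube}
In this subsection and the next, $\beta$, $\Gamma$ and $\ell_*$ are fixed, and constants may depend on them. We define the frequency $\Lambda$ by
\[
h=K_1\beta\Lambda^{-5/4},\qquad\text{so that}\qquad v:=v(h)=K_2\beta^2/\Lambda .
\]
We set $\mu=\Lambda^{1/2}$ and $T_*=2\ell_*/v=O(\Lambda)$. The symbol $o(1)$ refers to $h\to0$, uniformly in time and in the field.

\begin{lemma}\label{lem:tube}
Let a motion with $|f|\le\beta$ stay in the $h$-tube on $[0,T]$, with $T\le T_*$. For small $h$, the following statements hold on $[0,T]$.
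\begin{enumerate}
\item $\|y\|_V\lesssim\Lambda^{-5/8}$, $\|w\|\lesssim\Lambda^{-3/4}$ and $\N(w)\lesssim\Lambda^{-1}$.
\item $\bar\lambda=\ell+o(1)$ and $\e=\Gamma'(\ell)+o(1)$.
\item There is a unique $\lambda=\bar\lambda+O(h)$ with $(\X-P(\lambda))\cdot\e=0$. The offset $Z=R^\top(\X-P(\lambda))\in\e_1^\perp$ satisfies $|Z|\le(1+o(1))\,h/\cos\psi(\bar\lambda)$.
\item There is a function $\Xi=Z+o(h)$, with $\Xi(0)=0$, such that
\begin{equation}\label{eq:Xi}
\dot\Xi=W_0(w)+\xi,\qquad |\xi|\lesssim\Lambda^{-1}+\|z\|_D,\qquad \|z\|_{L^2(t-1,t;D)}\lesssim h .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma_0=\inf\cos\psi>0$, let $\delta_0$ be a small constant, and let $Y$ be as in Lemma~\ref{lem:interp}. We work on the largest interval $[0,T']\subset[0,T]$ on which the solution of Lemma~\ref{lem:exp} exists and
\begin{equation}\label{eq:boot}
|Y|\le3h/\gamma_0,\qquad |\bar\lambda-\ell|\le\delta_0 .
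\end{equation}
We prove the four statements on this interval and show that \eqref{eq:boot} is strict there. Then $T'=T$.

\emph{Step 1: the shape.} Lemma~\ref{lem:interp}, and Lemma~\ref{lem:comp} with $a=O(\Lambda^{-5/8})$, give 1) and the bound on $z$ in \eqref{eq:Xi}. They also give
\[
|\Sigma_0(w)|\lesssim\Lambda^{-11/8}=o(h),\qquad E\lesssim h+\|z\|_D,\qquad \int_0^{T'}E\lesssim h\Lambda=o(1),\qquad \int_0^{T'}|\dot\ell|\lesssim1 .
\]

\emph{Step 2: the heading.} Put $\delta(t)=|\int_0^t(\e-\Gamma'(\ell))\,\dd\ell|$. Since $\C(0)=\Gamma(0)$, \eqref{eq:C} gives
\[
P(\bar\lambda)-\Gamma(\ell)=d\,\e+O(\delta)+o(1).
\]
At $\lambda=\ell$, the function $\lambda\mapsto|P(\lambda)-\Gamma(\ell)|$ has value $d$ and derivative $P'\cdot\Gamma'=1$. Taking norms, we get $|\bar\lambda-\ell|\lesssim\delta+o(1)$ if $\delta_0$ is small. The same identity then gives $|\e-\Gamma'(\ell)|\lesssim\delta+o(1)$. Hence $\delta(t)\lesssim\int_0^t\delta\,|\dot\ell|+o(1)$, and Gronwall's lemma gives 2).

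\emph{Step 3: the offset.} By 2), $P'(\bar\lambda)\cdot\e=1+o(1)$, so the implicit function theorem provides $\lambda$. We have
\[
\X-P(\bar\lambda)=RZ+(\lambda-\bar\lambda)P'(\bar\lambda)+O(h^2).
\]
Project this identity orthogonally to $P'(\bar\lambda)$. A vector orthogonal to $\e$ keeps at least a fraction $\cos\psi(\bar\lambda)+o(1)$ of its length, which proves 3).

\emph{Step 4: the equation of the offset.} Differentiating $Z=R^\top(\X-P(\lambda))$, whose axial component is zero, gives
\[
\dot\lambda=\frac{U-\Omega\cdot Z}{P'(\lambda)\cdot\e},\qquad \dot Z=W-(U-\Omega\cdot Z)\,\vartheta,\qquad \vartheta:=\frac{(R^\top P'(\lambda))_\perp}{P'(\lambda)\cdot\e}.
\]
Here $|\vartheta|\lesssim1$, and $|\dot\vartheta|\lesssim1+\|z\|_D$ by \eqref{eq:z}. Set $\Xi=Z+\Sigma_1(w)\vartheta$. Then \eqref{eq:UW} gives 4).

Finally, \eqref{eq:Xi} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:xi}
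\ee^{-\mu t}*|\xi|\lesssim\Lambda^{-1}\mu^{-1}+h\mu^{-1/2}\lesssim\Lambda^{-3/2}=o(h).
\end{equation}
Therefore $Y=\Xi-\mu\ee^{-\mu t}*\Xi+o(h)$, and $|Y|\le(2+o(1))h/\gamma_0$. Together with 2), this makes \eqref{eq:boot} strict.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}
\noindent\textbf{Lower bound.} Consider a motion as in Definition~\ref{def:time}. We may assume $T\le T_*$, since otherwise $vT\ge2\ell_*$. Fix $\gamma\in(0,1]$, and let $[t_1,t_2]$ be an interval on which $\cos\psi(\bar\lambda)\ge\gamma$. We claim that
\begin{equation}\label{eq:claim}
\ell(t_2)-\ell(t_1)\le\gamma^{-4/5}v\,(t_2-t_1)+o(1).
\end{equation}

The claim rests on the following inequality, uniform in $\omega\in\R$:
\begin{equation}\label{eq:amgm}
Q(\hat w(i\omega))\le(1+o(1))\,\gamma^{-4/5}v\left(\frac{3}{5\beta^2}+\frac{2\gamma^2}{5h^2}\Big|\frac{\hat W(i\omega)}{i\omega+\mu}\Big|^2\right).
\end{equation}
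For $|\omega|\ge\Lambda^{3/4}$, Lemma~\ref{lem:freq} shows that the bracket is equivalent to $\beta^{-2}\big(\frac35+\frac25\gamma^2(\Lambda/|\omega|)^{5/2}\big)$. By the arithmetic--geometric mean inequality, this is at least $\beta^{-2}\gamma^{4/5}\Lambda/|\omega|$. Since $Q\sim K_2/|\omega|$, \eqref{eq:amgm} follows in this range. For $|\omega|\le\Lambda^{3/4}$, the left side is $O((1+|\omega|)^{-1})$. The right side is at least a constant times $\Lambda^{3/2}(1+|\omega|)^{-1/2}/(\omega^2+\Lambda)$, which is larger by a factor $\gtrsim\Lambda^{3/8}$.

Now use the decomposition \eqref{eq:loc}. By Lemma~\ref{lem:tube}, $\int\N(\chi w)\lesssim1$ and $\int\|w_2\|_D^2\lesssim\Lambda^{-3/2}$. Hence
\[
\ell(t_2)-\ell(t_1)=\int_0^\infty Q(w_1)+o(1).
\]
Let $Y_1=\ee^{-\mu t}*W_0(w_1)$. By \eqref{eq:Xi},
\[
W_0(w_1)=\tfrac{\dd}{\dd t}(\chi\Xi)-\dot\chi\,\Xi-\chi\xi-W_0(w_2),
\]
and the last three terms are $O(\Lambda^{-1/2})$ in $L^2(0,\infty)$. On the imaginary axis, $|p/(p+\mu)|\le1$ and $|1/(p+\mu)|\le1/\mu$. Therefore $\|Y_1\|_{L^2}\le\|\chi\Xi\|_{L^2}+O(\Lambda^{-1})$, and Lemma~\ref{lem:tube} gives
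\[
\gamma^2h^{-2}\|Y_1\|_{L^2}^2\le t_2-t_1+o(\Lambda).
\]
Also $\beta^{-2}\|\chi f\|_{L^2}^2\le t_2-t_1$. Plancherel's theorem and \eqref{eq:amgm} now yield \eqref{eq:claim}, because $v\Lambda$ is constant.

Take a partition $0=\lambda_0<\dots<\lambda_k=\ell_*$, and let $\gamma_i$ be the minimum of $\cos\psi$ on $[\lambda_{i-1},\lambda_i]$. Let $t_2$ be the first time at which $\bar\lambda=\lambda_i$, and $t_1$ the last earlier time at which $\bar\lambda=\lambda_{i-1}$. These time intervals do not overlap. Since $\bar\lambda=\ell+o(1)$, \eqref{eq:claim} gives
\[
vT\ge\sum_i\gamma_i^{4/5}(\lambda_i-\lambda_{i-1})-o(1).
\]
Letting $h\to0$ and then refining the partition proves the lower bound.

\medskip
\noindent\textbf{Upper bound.} Fix $\delta\in(0,\frac14)$ and identify $\e_1^\perp$ with $\mathbb C$. We take $f=f_o+f_c$, where
\[
f_o=\alpha(t)\,\ee^{i\Lambda t},\qquad \alpha(t)=(1-\delta)\beta\min\{t\Lambda^{-1/2},1\},
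\]
and $f_c$ is a correction. Let $w_o$ and $w_c$ be the corresponding responses.

\emph{The rotating field.} Write $w_o=\alpha\hat w(i\Lambda)\ee^{i\Lambda t}+\tilde w$. Then $\tilde w_t+A\tilde w=-\dot\alpha\hat w(i\Lambda)\ee^{i\Lambda t}=O(\Lambda^{-3/2})$, so $\|\tilde w\|_{L^2(t-1,t;D)}\lesssim\Lambda^{-3/2}$. The function $\Xi_o=\alpha\hat W(i\Lambda)\ee^{i\Lambda t}/(i\Lambda)$ satisfies
\[
|\Xi_o|\le(1-\delta+o(1))h,\qquad |W_0(w_o)-\dot\Xi_o|\lesssim\Lambda^{-3/2}+\|\tilde w\|_D .
\]

\emph{The correction.} With $\xi$ as in \eqref{eq:Xi}, put $\xi_1=\xi+W_0(w_o)-\dot\Xi_o$. Choose $\varphi\in C_c^\infty(1,2)$ with $\varphi\ge0$ and $\int\varphi=1$, and set $\varphi_\mu(t)=\mu\varphi(\mu t)$. Let $k$ be the kernel of $1/((1+p)\hat W(p))$. It is integrable by Lemma~\ref{lem:freq} and \eqref{eq:kernel}. Define
\[
f_c=-k*(\varphi_\mu+\dot\varphi_\mu)*\xi_1,\qquad\text{so that}\qquad W_0(w_c)=-\varphi_\mu*\xi_1 .
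\]
The value $f_c(t)$ depends only on the motion before time $t-1/\mu$. The control and the motion are therefore constructed step by step, using Lemma~\ref{lem:exp}.

\emph{The head stays in the tube.} Suppose that $|f|\le\beta$ and $|Z|\le h$ on $[0,T]$, with $T\le T_*$. Then Lemma~\ref{lem:tube} applies with $\bar\lambda=\lambda$. By \eqref{eq:xi}, the integral of $|\xi_1|$ over any subinterval of length $2/\mu$ is $O(\Lambda^{-3/2})$. Hence, on $[0,T+1/\mu]$,
\[
|f_c|\lesssim\mu^2\Lambda^{-3/2}=\Lambda^{-1/2},\qquad |W_0(w_c)|\lesssim\mu\Lambda^{-3/2}=\Lambda^{-1}.
\]
Moreover, \eqref{eq:Xi} gives
\[
\Xi-\Xi_o=\int_0^t(\xi_1-\varphi_\mu*\xi_1).
\]
This is the convolution of $\xi_1$ with a function bounded by $1$ and supported in $[0,2/\mu]$, so it is $O(\Lambda^{-3/2})=o(h)$. Thus $|f|<\beta$ and $|Z|\le(1-\delta+o(1))h<h$. By continuation, the motion exists and stays in the $h$-tube up to time $T_*$.

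\emph{The distance swum.} The symbols $\hat M/\hat W$ and $\hat w/\hat W$, the latter with values in $V$, decay like negative powers. By \eqref{eq:kernel}, $\N(w_c)\lesssim\sup|W_0(w_c)|^2\lesssim\Lambda^{-2}$. So $\tilde w$ and $w_c$ contribute $o(1)$ to $\ell$, and
\begin{equation}\label{eq:progress}
\lambda(t)=\ell(t)+o(1)=Q(\hat w(i\Lambda))\int_0^t\alpha^2+o(1)=(1-\delta)^2vt+o(1)\qquad\text{on }[0,T_*].
\end{equation}
Hence $\limsup vT_\beta(h)\le(1-\delta)^{-2}\ell_*$. Letting $\delta\to0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:paths}}
\noindent\textbf{Sufficiency.} Approximate $\e$ and $\ell$ uniformly by smooth functions $\e_k$ and $\ell_k$, with $|\e_k|=1$, $\e_k(0)=\e_0$ and $\ell_k'>0$. The paths $P_k$ given by \eqref{eq:bike} converge uniformly to $P$. Reparametrized by $\ell_k-\ell_k(0)$, the curve $P_k-d\,\e_k$ has unit speed, and $P_k$ is its front track. Extend this curve smoothly to $\R$ and apply the construction above with $\beta=\varepsilon$. By \eqref{eq:progress}, the head is within $o(1)$ of the point of parameter $(1-\delta)^2vt$, which is increasing in $t$. Taking $k$ large, and then $h$ small, gives the motion required in Definition~\ref{def:weak}.

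\medskip
\noindent\textbf{Necessity.} Here constants do not depend on the field bound $\beta$, which is small. Let $I(t)=\int_0^t\N(w)$. By Lemma~\ref{lem:pos} and Plancherel's theorem, $\int Q(w_1)\ge\kappa\int\N(w_1)$ in the decomposition \eqref{eq:loc}. By \eqref{eq:wD}, both $\int\N(w_2)$ and $\int_{t_1}^{t_2}(1-\chi^2)\N(w)$ are $O(\beta^2)$. Young's inequality then gives, with a smaller $\kappa$,
\begin{equation}\label{eq:mono}
\ell(t_2)-\ell(t_1)\ge\kappa\big(I(t_2)-I(t_1)\big)-O(\beta^2)\qquad\text{for all }t_1<t_2 .
\end{equation}

Take motions as in Definition~\ref{def:weak}, with $\varepsilon=\varepsilon_k\to0$. Through $\theta$, regard $\e$, $\ell$, $I$ and $\C-\Sigma(w)\e$ as functions $\e_k,\ell_k,I_k,\C_k$ on $[0,1]$. By \eqref{eq:C} and \eqref{eq:E},
\begin{equation}\label{eq:seq}
P=\C_k+d\,\e_k+O(\varepsilon_k),\qquad \dd\C_k=\e_k\,\dd\ell_k+\dd F_k,\qquad |\dd\ell_k|\lesssim\dd I_k,
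\end{equation}
where $F_k$ has total variation $O(\varepsilon_kI_k(1))$.

Let $[\lambda,\lambda']$ be an interval on which $P$ has oscillation $\zeta\le1$, and denote increments over it by $[\,\cdot\,]$. On this interval, $P(\lambda)-\C_k=d\,\e_k+O(\zeta+\varepsilon_k)$. In particular, $|P(\lambda)-\C_k|^2=d^2+O(\zeta+\varepsilon_k)$. Computing the increment of this square with \eqref{eq:seq}, we obtain
\[
[\ell_k]\lesssim(\zeta+\varepsilon_k)\big(1+[I_k]\big)+\varepsilon_kI_k(1).
\]
If $\zeta$ is below a fixed threshold and $k$ is large, \eqref{eq:mono} then gives
\begin{equation}\label{eq:equi}
[I_k]\lesssim\zeta+\varepsilon_k\big(1+I_k(1)\big).
\end{equation}
Summing \eqref{eq:equi} over a fixed fine partition of $[0,1]$ shows that $I_k(1)$ is bounded. Then \eqref{eq:equi} shows that the $I_k$ are equicontinuous. By \eqref{eq:seq}, so are $\ell_k$, $\C_k$ and $\e_k$.

Along a subsequence, $\e_k\to\e$ and $\ell_k\to\ell$ uniformly, and $\ell$ is nondecreasing by \eqref{eq:mono}. The variations of the $\ell_k$ are bounded, so the Stieltjes integrals converge. Passing to the limit in \eqref{eq:seq} gives \eqref{eq:bike}.

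\medskip
\noindent\textbf{Lipschitz paths.} If \eqref{eq:bike} holds and $P$ is Lipschitz, then $\e$ is continuous with bounded variation, so $\e\cdot\dd\e=0$. Hence $\dd\ell=\e\cdot\dd P$, which gives \eqref{eq:bikeode} and $P'\cdot\e\ge0$. Conversely, set $\ell'=P'\cdot\e$ in \eqref{eq:bikeode}. \hfill$\blacksquare$

\section{Examples}\label{sec:ex}
In the original units, $d=(r+L/2)\,k_\perp L/(k_\perp L+rk^h_\perp)$. This is about $3.1$~mm for the $7$~mm flagellum of \cite{source}. Below, paths are parametrized by arc length and start tangent to the heading.

\emph{Gentle curves.} Let $P$ be smooth, with curvature at most $1/d$, and let $a=P'\cdot\e$. Equation \eqref{eq:bikeode} gives $d\,a'\ge1-a^2-\sqrt{1-a^2}\ge-a^2$, so $a$ stays positive. Thus $P$ is a front track and both theorems apply, whether or not $P$ is planar.

\emph{Circles.} On a circle of radius $R_0$, \eqref{eq:bikeode} reads $\psi'=1/R_0-(\sin\psi)/d$. If $R_0<d$, the angle $\psi$ passes $\pi/2$ after a finite length. Every arc of the circle is therefore weak-field trackable if and only if $R_0\ge d$.

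\emph{Corners.} A path made of two segments is weak-field trackable if and only if it turns by at most a right angle.

\section{Conclusions}\label{sec:concl}
For a magnetic head swimmer with a continuous flagellum, the paths that weak fields can track are the front tracks of a bicycle that never moves backward. On smooth paths where the bicycle moves strictly forward, and for any fixed field bound, the best speed vanishes like the power $4/5$ of the allowed transverse error.

Several points remain open. The two constants in Theorem~\ref{thm:time} differ on curved paths. Theorem~\ref{thm:paths} does not say which further paths become trackable with strong fields, and neither theorem treats a fixed number of links. Finally, the exponent $4/5$ describes the regime in which the bending length $\Lambda^{-1/4}$ is small compared with the head. Hydrodynamic interactions, which resistive force theory neglects, could modify it.

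\section*{Appendices}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:freq}}
Take $p\ne0$ with $-p$ outside the spectrum of $A$, and let $W_0,\Omega_0$ correspond to $(\hat w(p),1)$. Define $u$ on $[0,1]$ by
\[
u(1-s)=\hat w(s)+(W_0+\sigma\Omega_0)/p,
\]
and write $u_k=u^{(k)}(1)$. Then \eqref{eq:lin0} becomes
\begin{equation}\label{eq:bvp}
u''''=-pu,\qquad u''(0)=u'''(0)=0,\qquad u_3=cp\,(u_0+ru_1),\qquad u_2+ru_3+\rho p\,u_1=-1 .
\end{equation}
We have $\hat M=u_2$, $\hat W=u_3/c$, $\Omega_0=-pu_1$ and $\|\hat w\|_V=\|u''\|$. Any solution of the first two conditions in \eqref{eq:bvp} satisfies
\begin{equation}\label{eq:green}
\|u''\|^2+p\|u\|^2=\bar u_1u_2-\bar u_0u_3 .
\end{equation}

Let $\phi_0,\phi_1$ be the solutions of those two conditions with $(u(0),u'(0))=(1,0)$ and $(0,1)$. Set $m_{jk}=\phi_0^{(j)}\phi_1^{(k)}-\phi_0^{(k)}\phi_1^{(j)}$ and $g=m_{01}$. Differentiation gives
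\[
m_{02}=g',\qquad m_{03}=m_{12}=\tfrac12g'',\qquad m_{13}=\tfrac12g''',\qquad m_{23}=p(g-1),\qquad g''''=2p(2g-1).
\]
Hence $g=(1+G)/2$, where $G(x)=\cosh\zeta x\,\cos\zeta x$ and $\zeta^4=-p$. By Cramer's rule, $\Delta u_k=-a_k$, where, with $g$ and its derivatives evaluated at $x=1$,
\begin{gather*}
a_0=\tfrac12g''-cprg,\qquad a_1=\tfrac12g'''+cpg,\qquad a_2=p\big(g-1+cg'+\tfrac{cr}2g''\big),\\
a_3=\tfrac{cp}2(g''+rg'''),\qquad \Delta=a_2+ra_3+\rho p\,a_1 .
\end{gather*}
Since $g''(x)=-\zeta^2\sinh\zeta x\,\sin\zeta x=px^2\prod_{k\ge1}(1+px^4/(k\pi)^4)$, we have at $x=1$
\begin{equation}\label{eq:logder}
\frac{g'''}{g''}=2+\sum_{k\ge1}\frac{4p}{p+(k\pi)^4}.
\end{equation}
This is positive for $p>0$ and nonreal for nonreal $p$. Thus $a_3\neq0$ outside $(-\infty,0]$, and so $\Delta\ne0$ and $\hat W\ne0$ there. As $p\to0$, we have $a_3\sim\frac c2(1+2r)p^2$ and $\Delta=O(p^2)$, so $\hat W(0)\ne0$ as well. This proves the first assertion for small $\kappa$.

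For large $p\in\mathcal S$, choose $\arg\zeta=(\pi+\arg p)/4$. The term $\frac14\ee^{(1-i)\zeta x}$ dominates $G$ and its derivatives at $x=1$, so
\begin{equation}\label{eq:asym}
|g|\to\infty,\qquad |g^{(k)}/g|\sim(\sqrt2\,|p|^{1/4})^k .
\end{equation}
It follows that $\Delta\sim\rho cp^2g$, and
\[
|u_0|+|u_1|\lesssim|p|^{-1},\qquad |u_2|\sim\frac r\rho|p|^{-1/2},\qquad |u_3|\sim\frac{\sqrt2\,r}{\rho}|p|^{-1/4}.
\]
Since $\arg p$ stays away from $\pm\pi$, \eqref{eq:green} gives $\|u''\|^2\lesssim|p|^{-5/4}$. The bound on $\|\hat w\|$ is the resolvent estimate for $A$. Finally, $S(\hat w)=O(|p|^{-5/4})$, which gives the asymptotics of $Q$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:pos}}
By conjugation and continuity, it suffices to consider $p=i\omega$ with $\omega>0$. By \eqref{eq:bvp} and \eqref{eq:green}, $\|u''\|^2=\RE(\bar u_1u_2)+r\RE(\bar u_1u_3)$. The first identity in \eqref{eq:mom} reads $ju_1=n+\hat M/p$, so $\RE(\bar u_1u_2)=\RE(\bar n\hat M)/j$. Therefore $S:=S(\hat w)=\RE(\bar u_1u_3)$. We shall show that
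\begin{equation}\label{eq:goal}
0\le S\le(\tfrac12-\kappa)|\hat M|^2 .
\end{equation}
This suffices. Indeed,
\[
(\eta+c\eta_h)\,Q=(1-\eta)\big(\tfrac12|\hat M|^2-S\big)+(1-\eta_h)S\gtrsim|\hat M|^2,
\]
and $\|\hat w\|_V^2=rS+\RE(\bar n\hat M)/j$ gives $\|\hat w\|_V\lesssim|\hat M|$.

\emph{Four signs at $x=1$.} As functions of $p$, the quotients $(G\pm1)/G''$ are $O(|p|^{-1/2})$ on the circles $|\zeta|=(k+\frac12)\pi$. They are therefore the sums of their polar parts. Their residues at $p=-(k\pi)^4$, $k\ge1$, are
\[
2k\pi\,\frac{\cosh k\pi\pm(-1)^k}{\sinh k\pi}>0,
\]
and their residues at $p=0$ are $1$ and $0$. For $p=i\omega$, this gives
\[
\RE(\bar gg'')\ge0,\qquad \RE\big((\bar g-1)g''\big)\ge0 .
\]
By \eqref{eq:logder}, $\RE(i\bar g'''g'')=|g''|^2\IM(g'''/g'')\ge0$. Lastly, the solution $\phi_1'(1)\phi_0-\phi_0'(1)\phi_1$ has data $(g,0,-g''/2,-g'''/2)$ at $x=1$, so \eqref{eq:green} gives $\RE(\bar gg''')\ge0$.

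\emph{The lower bound in \eqref{eq:goal}.} It follows from these signs, since
\[
\RE(\bar a_1a_3)=\frac{c\omega}4\RE(i\bar g'''g'')+\frac{c^2\omega^2}2\big(\RE(\bar gg'')+r\RE(\bar gg''')\big).
\]

\emph{The upper bound in \eqref{eq:goal}.} Define the functions of $x$
\[
\Phi=2\RE\big((\bar g-1)g'\big)-\frac{\RE(i\bar g'''g'')}{2\omega},\qquad \Psi=|g'|^2-\RE(\bar gg'').
\]
Expanding, we find at $x=1$
\begin{equation}\label{eq:expand}
\frac{|a_2|^2-2\RE(\bar a_1a_3)}{\omega^2}=|g-1|^2+c\,\Phi+cr\RE\big((\bar g-1)g''\big)+c^2\Psi+c^2r\,\Psi'+\frac{c^2r^2}4|g''|^2 .
\end{equation}
We claim that $\Phi,\Psi,\Psi'\ge0$. All three vanish at $x=0$. Write $G(x)=F((4\omega)^{1/4}x)$, where $F(\tau)=\sum_{k\ge0}i^k\tau^{4k}/(4k)!$. Using $g''''=2i\omega(2g-1)$, we get
\[
\Phi'=2|g'|^2-\RE g''=\sqrt\omega\,\big(|F'|^2-\RE F''\big),\qquad \Psi''=|g''|^2+2\omega\IM g=\omega\big(|F''|^2+\IM F\big).
\]
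For $0\le\tau\le8$, the series
\[
\IM F=\frac{\tau^4}{4!}-\frac{\tau^{12}}{12!}+\cdots,\qquad -\RE F''=\frac{\tau^6}{6!}-\frac{\tau^{14}}{14!}+\cdots
\]
alternate with decreasing terms, because $8^8<12!/4!$. Both are therefore nonnegative. For $\tau\ge8$, write $F=\frac14\sum_{\iota^4=i}\ee^{\iota\tau}$. The term with $\iota=\ee^{i\pi/8}$ has modulus $F_0>400$, and each of the other three has modulus below $F_0/50$. So $|F|$, $|F'|$ and $|F''|$ lie between $F_0/2$ and $2F_0$, and $F_0^2/4>2F_0$. In both ranges, $\Phi'\ge0$ and $\Psi''\ge0$, which proves the claim.

By \eqref{eq:expand}, $|a_2|^2-2\RE(\bar a_1a_3)\ge\frac14c^2r^2\omega^2|g''|^2$. The quotients $(g-1)/g''$ and $g'/g''$ are continuous for $\omega>0$. They are bounded near $0$ by Taylor expansion and near infinity by \eqref{eq:asym}. Hence $|a_2|\lesssim\omega|g''|$. Dividing by $|\Delta|^2$ gives $|\hat M|^2-2S\gtrsim|\hat M|^2$, which completes the proof of \eqref{eq:goal}. \hfill$\blacksquare$

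\end{document}
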